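# The Minimax Value of Gradient Disagreement in Looped Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Each application of the shared block in a looped network makes its own contribution to the gradient. We determine how much these contributions are worth beyond their sum. In Hölder regression, we find the minimax risk, up to constants, of looped ReLU networks with $p$ weights, $T$ applications, $b$-bit precision and $K$ gradient evaluations. One evaluation that keeps the contributions separate is worth $T$ evaluations of their sum. We then introduce LoopSign, which takes the sign of each contribution before adding. It trains a network of constant size to the optimal nonparametric rate in $O(\log n)$ updates from $n$ observations. On every architecture of constant size, any optimizer driven by the summed gradient needs polynomially many updates, even in exact arithmetic. The same holds for optimizers that also pool squared contributions, including LoopAda. This last result follows from a lower bound for recovering a vector from adaptive, noiseless quadratic measurements.

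## 1 Introduction

Looping lets computation replace parameters. Repeated application of one block of fixed size approximates smooth functions to any accuracy [3, 4, 5]. Tian and Shen [2] showed that likelihood maximization over such networks is nearly minimax. They assumed that an approximate maximizer is available, and asked how risk depends jointly on parameter count, precision, computation and optimization.

Optimization raises a difficulty that approximation does not. The capacity of a looped network grows with the number $T$ of block applications, but its gradient always has $p$ coordinates. Backpropagation computes $T$ contributions to this gradient and retains their sum. In a later paper, Tian and Shen [1] asked when the discarded information improves prediction. Their optimizer, LoopAda, pools the squares of the contributions. They proved that it can beat Adam [6] after one update, and over updates 6 through 16 in a model with two predictors.

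We answer both questions in the minimax sense, over complete training runs and all optimizers.

- **The risk of a trained looped network.** Let $N_*^{-a}$ be the unconstrained minimax rate, where $a=2s/d$ for smoothness $s$ in dimension $d$. With summed gradients, the best attainable risk has order $\min\{N_*,p^2T,pb,pK\}^{-a}$. With separate contributions, $K$ is replaced by $TK$ (Theorem 1). This identifies the budgets at which disagreement improves the order of the risk (Corollary 4.1).
- **Limits of summing and pooling.** On any architecture, $K$ summed gradients leave worst-case risk of order at least $(pK)^{-a}$. Exact pooled squares and exact losses can at most square the quantity $pK$, up to a logarithm. Neither bound depends on $T$ (Theorem 2).
- **An optimizer that realizes the gain.** LoopSign attains the minimax rate, without a logarithmic factor, on a network of constant size (Theorem 3). It uses exponentially fewer updates than any method covered by the preceding bounds (Corollary 4.2).

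### Related Work

Storing a function in the digits of the weights gives the fastest approximation rates for ReLU networks [7, 8]. For looped networks, Zhang, Lu and Zhao [3] obtained quantitative rates. Liang and Chen [4] and Huang and Pang [5] found sharp tradeoffs involving repetitions and precision. The terms $p^2T$ and $pb$ in our rate are of this known type. Those results and the statistical bounds of [2] place no limit on the work needed to find the weights. Our contribution concerns that work.

Amir, Carmon, Koren and Livni [9] showed that averaging gradients over examples can slow learning in stochastic convex optimization. Celentano, Montanari and Wu [10] bounded the estimation error of general first-order methods in random-design models. The aggregation studied here occurs within each example, across block applications.

Our bound for linear measurements follows classical arguments in information-based complexity [11]. Nonlinear measurements can be far stronger. Krieg, Novak and Ullrich [12] recover a vector in $\mathbb R^M$ to any accuracy from $O(\log M)$ adaptive continuous measurements. We show that quadratic measurements permit no such exponential saving. The proof combines the curves of minimal gradient used by Kurdyka and D'Acunto [13, 14] with a component bound of Basu, Pasechnik and Roy [15].

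The constructions use the stack encoding of Siegelmann and Sontag [16] and successive refinement as in embedded image coding [17]. Programming a network so that its gradients carry prescribed information appears in the work of Abbe and Sandon [18]. LoopSign is also related to sign aggregation across workers [19] and to straight-through gradients [20].

## 2 Looped Networks and Gradient Oracles

Fix $d\ge1$ and $s>0$. Let $\mathcal H$ consist of the functions on $[0,1]^d$ whose derivatives through order $\lceil s\rceil-1$ are bounded by one, and whose derivatives of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant one. We observe
$$Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $f_0\in\mathcal H$, the $X_i$ are uniform on $[0,1]^d$, the $\varepsilon_i$ are standard normal, and all are independent. The excess prediction risk is $R(f)=\frac12\|f-f_0\|_2^2$. Put
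$$a=2s/d,\qquad N_*=n^{1/(1+a)}.$$
The minimax risk over all estimators has order $N_*^{-a}$ [21]. Constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $s$ and may change between occurrences.

A looped network computes
$$h_0=E(x),\qquad h_t=F(h_{t-1})\quad(1\le t\le T),\qquad f_w(x)=O(h_T).$$
In a *looped ReLU network of size $p$*, the maps $E$ and $O$ are affine, and $F$ is a feedforward network of affine and ReLU units, each with a bias. The vector $w$ lists all edge weights and biases of the three maps and has at most $p$ entries. *Precision $b$* means that every entry belongs to
$$\mathbb D_b=\{k2^{-b}:k\in\mathbb Z,\ |k|\le4^b\}.$$
The network is evaluated in exact arithmetic.

Let $\ell_{\mathcal B}(w)$ be the mean half-squared loss on a minibatch $\mathcal B$. Let $D_t(w,x)$ be the backpropagated derivative of $f_w(x)$ with respect to the copy of the block weights used at application $t$. Any fixed convention may be used for the derivative of $\sigma(y)=\max\{y,0\}$ at zero. The contributions, their sum, and the pooled squares of [1] are
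$$g_t=\frac1{|\mathcal B|}\sum_{i\in\mathcal B}\{f_w(X_i)-Y_i\}D_t(w,X_i),\qquad g=\sum_tg_t,\qquad Q=T\sum_tg_t^{\odot2}.\tag{1}$$

A query is a pair $(w,\mathcal B)$. Each of the following oracles returns the gradient for the weights of $E$ and $O$, together with the listed information.

| Oracle | Information returned |
|---|---|
| summed | $g$ |
| pooled | $g$, $Q$ and $\ell_{\mathcal B}(w)$ |
| loop | $g_1,\dots,g_T$ |

A *$K$-query optimizer* makes at most $K$ adaptive queries and then outputs weights. It may be randomized, reuse observations, and perform any Borel measurable computation between queries. Adam uses the summed oracle. An attempt of LoopAda, including its line search, uses at most nine pooled queries.

## 3 LoopSign

Adam normalizes the gradient after the contributions have been added. LoopSign normalizes them first.

> **Algorithm 1: LoopSign**
>
> **Input:** a set of trainable block weights, and rates $\eta_{k,t}\ge0$ fixed before the data are drawn. Initialize the trainable weights at zero.
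>
> For $k=1,\dots,K$:
> 1. Compute the full-sample contributions $g_1,\dots,g_T$.
> 2. Update each trainable weight by $w_\alpha\leftarrow w_\alpha-\sum_t\eta_{k,t}\operatorname{sign}(g_{t,\alpha})$.

We use rates that are zero or powers of $1/8$. Each sign then occupies its own digit of the weight, and opposing contributions do not cancel.

### 3.1 Digits as Coefficients

Let $P_1,\dots,P_\nu$ be the tensor Legendre polynomials of total degree less than $s$, orthonormal on $[0,1]^d$. Level $j$ partitions the domain into $N_j=2^{dj}$ dyadic cubes. For a level-$j$ cube $\Delta$ with lower corner $x_\Delta$, define
$$\varphi_{\Delta,\alpha}(x)=1_\Delta(x)P_\alpha\{2^j(x-x_\Delta)\},\qquad c_{\Delta,\alpha}(f)=N_j\int f\varphi_{\Delta,\alpha}.$$

Fix levels $j_0\le J$ and an integer $\kappa=\kappa(d,s)$, specified in Section B.1. A *stage* is a pair of integers $(j,r)$ with $j_0\le j\le J$ and
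$$-\kappa<r\le\lceil sj\rceil\quad\text{if }j=j_0,\qquad\lceil sj\rceil-\kappa<r\le\lceil sj\rceil\quad\text{if }j>j_0.$$
Stages are ordered lexicographically. Digits $\delta_{j,r,\Delta,\alpha}\in\{-1,0,1\}$ define the function
$$f^\delta=\sum_{(j,r)}\ \sum_{\Delta\text{ of level }j}\ \sum_\alpha2^{-r}\delta_{j,r,\Delta,\alpha}\,\varphi_{\Delta,\alpha}.\tag{2}$$

For each level-$j_0$ cube $\Delta_0$, list the triples $(j,r,\Delta)$ with $\Delta\subseteq\Delta_0$ lexicographically. Let $\pi(j,r,\Delta)\ge1$ be the position in this list. The digits are stored in the *memory weights*
$$w_{\Delta_0,\alpha}=\sum_{(j,r,\Delta):\,\Delta\subseteq\Delta_0}8^{-\pi(j,r,\Delta)}\delta_{j,r,\Delta,\alpha}.\tag{3}$$

### 3.2 Contributions as Local Residuals

For LoopSign, take $j_0=0$ and let $J$ be the largest level with $N_J\le N_*$. There are then $\nu$ memory weights $w_1,\dots,w_\nu$, and only these are trained.

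**Proposition 3.1 (Information carried by disagreement).** *For all large $n$, there is a looped ReLU network of size at most $C$, with $T,b\le CN_*$ and $|f_w|\le C$, that has the following properties. There are distinct indices $t(\Delta)$, one for each cube of level at most $J$, and a set of inputs of measure at most $CN_*^{-a}/n$. Outside this set, for all weights (3),*

1. *$|f_w-f^\delta|\le Cn^{-1/2}$;*
2. *$|D_{t(\Delta),\alpha}-\varphi_{\Delta,\alpha}|\le Cn^{-1/2}1_\Delta$;*
3. *$\sum_tD_{t,\alpha}=0$.*

The proof is in Supplementary Section C.3. By (1), application $t(\Delta)$ reports the correlations of the residual with the polynomials on $\Delta$. The summed gradient of the memory weights vanishes, so all of this information lies in the disagreement.

LoopSign makes one update per stage. At stage $(j,r)$, application $t(\Delta)$ has rate $8^{-\pi(j,r,\Delta)}$ for each level-$j$ cube $\Delta$. All other rates are zero.

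## 4 Prediction Risk under a Training Budget

We first compare the summed and loop oracles at all budgets. We then give lower bounds that apply to every architecture, followed by the guarantee for LoopSign.

### 4.1 The Sharp Tradeoff

Let $\mathcal R_{\rm sum}$ be the infimum of $\sup_{f_0\in\mathcal H}\mathbb ER(f_{\widehat w})$ over looped ReLU networks of size $p$ with $T$ applications, and over $K$-query optimizers using the summed oracle. Both the queried weights and the output $\widehat w$ must have precision $b$. Define $\mathcal R_{\rm loop}$ in the same way for the loop oracle.

**Theorem 1 (Minimax risk of trained looped networks).** *There are constants $p_0,b_0$ such that, for all $n,T,K\ge1$, $p\ge p_0$ and $b\ge b_0\log p$,*
$$\mathcal R_{\rm sum}\asymp\min\{N_*,\ p^2T,\ pb,\ pK\}^{-a},\qquad\mathcal R_{\rm loop}\asymp\min\{N_*,\ p^2T,\ pb,\ pTK\}^{-a}.$$

Supplementary Sections A.5 and D.2 prove the lower and upper bounds. The four terms measure what the sample supports, what the network can decode, what its weights can store, and what training can discover. Only the last depends on the oracle. Dividing the two rates gives the value of disagreement.

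**Corollary 4.1 (When disagreement improves the rate).** *Under the conditions of Theorem 1, put $\bar N=\min\{N_*,p^2T,pb\}$. Then*
$$\frac{\mathcal R_{\rm sum}}{\mathcal R_{\rm loop}}\asymp\Big[\max\Big\{1,\ \min\Big(T,\frac{\bar N}{pK}\Big)\Big\}\Big]^{a}.$$
*The ratio tends to infinity if and only if $T\to\infty$ and $pK=o(\bar N)$.*

### 4.2 Lower Bounds for Every Architecture

Given the inputs and a query, (1) shows that $g$ is affine in the response vector $Y$. The quantities $Q$ and $\ell_{\mathcal B}$ are quadratic in $Y$. The next theorem uses nothing else about the network.

**Theorem 2 (Affine and quadratic information).** *Let $m\ge2$. Consider a possibly randomized estimator $\widehat f$ that knows $X_1,\dots,X_n$ and learns about $Y$ only through adaptive queries.*

*(i) If it receives the exact values of at most $m$ affine functions of $Y$, and at most $m$ further bits of arbitrary information, then*
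$$\sup_{f_0\in\mathcal H}\mathbb ER(\widehat f)\ge cm^{-a}.$$

*(ii) If it receives the exact values of at most $m$ polynomials in $Y$ of degree at most two, then*
$$\sup_{f_0\in\mathcal H}\mathbb ER(\widehat f)\ge c(m^2\log m)^{-a}.$$

The proof occupies Supplementary Sections A.1–A.4. The bounds allow any sample size, activation, number of loops and weight precision.

Part (i), with $m=O(pK)$, covers every optimizer driven by summed gradients. It also permits a linear reweighting of the contributions, as in truncated backpropagation, and differences of losses on a common minibatch. It covers LoopAda when its pooled squares and losses are rounded to a fixed number of bits. Part (ii) covers LoopAda in exact arithmetic, with $m\le(2p+9)K$ after $K$ attempts.

### 4.3 Optimal Risk in Logarithmically Many Updates

**Theorem 3 (Risk of LoopSign).** *For all large $n$, run Algorithm 1 on the network of Proposition 3.1 with the rates of Section 3.2. It makes $K=\kappa(J+1)\le C\log n$ updates, and its last iterate satisfies*
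$$\sup_{f_0\in\mathcal H}\mathbb ER(f_{\widehat w})\le Cn^{-2s/(2s+d)}.$$

Supplementary Section D.1 gives the proof. When $s\le1$, a single scalar is trained. By Theorem 1, the orders of $T$ and $b$ are the smallest possible at constant size. Combining Theorems 2 and 3 gives the separation.

**Corollary 4.2 (Exponential separation in training time).** *Fix a bound on the number of parameters. On any sequence of architectures obeying this bound, worst-case risk $O(n^{-2s/(2s+d)})$ requires $\Omega(N_*)$ summed queries, or $\Omega(\sqrt{N_*/\log n})$ pooled queries. LoopSign attains this risk on a network of constant size in $O(\log n)$ updates.*

In particular, with as many updates as LoopSign, the worst-case risks of Adam and LoopAda decay at most as a power of $1/\log n$. This holds for every choice of their hyperparameters and schedules.

## 5 Discussion

Theorem 1 separates the capacity created by looping from the capacity that training can use. With summed gradients, each evaluation fits order $p$ degrees of freedom, however many loops are run. Separate contributions raise this to order $pT$. Theorem 3 shows that their signs suffice to reach the optimal rate, while Theorem 2 limits what their pooled squares can achieve. These conclusions are compatible with [1], which compares two optimizers on particular networks and targets.

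The upper bounds use specially constructed blocks, known smoothness and a uniform design. They do not describe training from a random initialization. Large gains also require long weights. This is unavoidable, because Corollary 4.1 allows only a constant-factor gain once $K\ge b$.

One gap remains. For exact pooled information, we bound the usable degrees of freedom by order $(pK)^2\log(pK)$, and our constructions attain order $pK$. We do not know which order is correct.

---

# Supplementary Material

## Guide to the Proofs

| Main-text result | Proof location |
|---|---|
| Proposition 3.1 | Section C.3 |
| Theorem 1, lower bounds | Section A.5 |
| Theorem 1, upper bounds | Section D.2 |
| Theorem 2(i) | Sections A.1 and A.2 |
| Theorem 2(ii) | Sections A.1, A.3 and A.4 |
| Theorem 3 | Section D.1 |

Section A is independent of the rest. Section B analyzes the expansion (2), Section C implements it in a network, and Section D combines the two.

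## A Lower Bounds

### A.1 Reduction to Vector Recovery

Let $M=m_0^d$ for an integer $m_0$. Fix a smooth function $\psi\ge0$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. For a small constant $c_1>0$, the functions
$$f_\theta(x)=c_1M^{-s/d}\sum_{j\in\{0,\dots,m_0-1\}^d}\theta_j\,\psi(m_0x-j),\qquad\theta\in[-1,1]^M,$$
belong to $\mathcal H$. If $f_{\widehat\theta}$ is the orthogonal projection of $\widehat f$ on their span, then
$$\|\widehat f-f_\theta\|_2^2\ge cM^{-a-1}|\widehat\theta-\theta|^2.$$

Draw $\theta$ from a prior on the cube. Condition on the inputs, the noise and the estimator's random seed, all of which are independent of $\theta$. Then $Y$ is a known affine function of $\theta$, so affine and quadratic queries in $Y$ become queries of the same type in $\theta$. The worst-case risk is therefore at least $c\tau^2M^{-a}$ whenever every deterministic query algorithm satisfies
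$$\mathbb P\big(|\widehat\theta-\theta|\le\tau\sqrt M\big)\le\tfrac12.\tag{A.1}$$

### A.2 Proof of Theorem 2(i)

Take $2m\le M\le Cm$ and let $\theta$ be uniform on the cube. Fix one of the $2^m$ strings of binary answers and supply it to the algorithm regardless of $\theta$. Extend the algorithm arbitrarily to inconsistent answers. It now makes only affine queries.

Apply Gram–Schmidt, replacing redundant queries by new directions and completing to a basis. We may then assume that the answers are the first $m$ of the numbers $z_i=\langle e_i,\theta\rangle$, $1\le i\le M$. Here the $e_i$ are orthonormal and $e_i$ depends only on $z_1,\dots,z_{\min(i-1,m)}$.

The map $\theta\mapsto z$ preserves the norm. By successive conditioning, it also preserves the standard Gaussian law. Since the Gaussian density is a function of the norm, the map preserves Lebesgue measure.

On the event in (A.1), $(z_1,\dots,z_m)$ lies in a ball of radius $\sqrt M$. The remaining coordinates lie in a ball of radius $\tau\sqrt M$ whose center is determined by the first $m$. Comparison with a Gaussian density shows that a $k$-dimensional ball of radius $\tau\sqrt M$ has volume at most $(2\pi\tau^2)^{k/2}e^{M/2}$. Summing over the binary strings bounds the probability by
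$$2^{m-M}(2\pi)^{M/2}e^M\tau^{M-m}\le\big(e\sqrt{2\pi\tau}\big)^M.$$
This is less than $1/2$ for $\tau=1/200$. ∎

### A.3 Slicing by a Quadratic

We use the following case of [15, Theorem 1.5].

**Component bound.** *Consider a real algebraic subset of $\mathbb R^M\times\mathbb R^v$ defined by $u$ equations. If each equation has degree at most two in the first $M$ variables and at most four in the other $v$, then the set has at most $M^2\{C(M+u)M\}^{v+2u}$ connected components.*

Let $q_1=|\theta|^2-1$, and let $q_2,\dots,q_k$ have degree at most two. A *piece of codimension $k$* is a connected component $S$ of the common zero set of such polynomials on which $\nabla q_1,\dots,\nabla q_k$ are everywhere independent. A piece is a compact, connected, semialgebraic analytic manifold. Write $\nabla_S$ for the tangential gradient.

**Lemma A.1.** *Let $S$ be a piece of codimension $k<M$, and let $q$ have degree at most two and be nonconstant on $S$. For each regular value $z\in q(S)$ of $q|_S$, put*
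$$\gamma(z)=\min\{|\nabla_Sq(\theta)|:\theta\in S,\ q(\theta)=z\}.$$
*Then $\int_{q(S)}dz/\gamma(z)\le M^{Ck}$, with $C$ absolute.*

The bound does not depend on the coefficients of the polynomials, which is what allows adaptive queries.

*Proof. Step 1: A curve of nearly minimal gradient.* For $\lambda\in\mathbb R^k$, put
$$G(\theta,\lambda)=\Big|\nabla q(\theta)-\sum_{i=1}^k\lambda_i\nabla q_i(\theta)\Big|^2.$$
On $S$ we have $\min_\lambda G=|\nabla_Sq|^2$. For $(v,v')\in\mathbb R^M\times\mathbb R^k$, consider the equations
$$\nabla_\theta G+v=\mu_0\nabla q+\sum_{i=1}^k\mu_i\nabla q_i,\qquad\nabla_\lambda G+v'=0\tag{A.2}$$
in $(\theta,\lambda,\mu)\in S\times\mathbb R^k\times\mathbb R^{k+1}$. Their solution set is a fiber of a polynomial map from a semialgebraic set of dimension $M+k+1$ to $\mathbb R^{M+k}$. It thus has dimension at most one for a dense set of $(v,v')$. Choose such a pair, and let $\Gamma\subseteq S$ be the projection of the solution set to $\theta$.

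For a regular value $z$, minimize $G+v\cdot\theta+v'\cdot\lambda$ over $\theta\in S\cap\{q=z\}$ and $\lambda\in\mathbb R^k$. The gradients $\nabla q_i$ are independent on the compact set $S$, so $G$ grows quadratically in $\lambda$, uniformly on $S$. Minimizers therefore exist and are bounded uniformly in $z$ and in $|(v,v')|\le1$. Since $z$ is regular, they satisfy the Lagrange equations (A.2).

Given $\epsilon>0$, take $(v,v')$ sufficiently small. Then every regular level contains a point $\theta_z\in\Gamma$ with
$$|\nabla_Sq(\theta_z)|^2\le\gamma(z)^2+\epsilon.$$
The set $\Gamma$ is a finite union of points and smooth arcs. Along an arc, the derivative of $q$ with respect to arc length is at most $|\nabla_Sq|$ in absolute value. The one-dimensional area formula gives
$$\int_{q(S)}\frac{dz}{\sqrt{\gamma(z)^2+\epsilon}}\le\operatorname{length}(\Gamma).\tag{A.3}$$

*Step 2: The length of the curve.* The same formula gives
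$$\operatorname{length}(\Gamma)\le\sum_{i=1}^M\int_{-1}^1\#\big(\Gamma\cap\{\theta_i=y\}\big)\,dy.$$
For all but finitely many $y$, the intersection is finite. For such $y$, let $W$ be the set of $(\theta,\lambda,\mu)$ satisfying $q_1=\dots=q_k=0$, $\theta_i=y$ and (A.2). The projection of a connected component of $W$ either misses $S$ or lies in $\Gamma\cap\{\theta_i=y\}$, in which case it is a single point. Hence the intersection has at most as many points as $W$ has components.

The first $M$ equations of (A.2) are affine in $\theta$ and at most quadratic in $(\lambda,\mu)$. Replace them by one equation, setting the sum of their squared residuals to zero. Then $W$ is defined by $2k+2$ equations, of degree at most two in $\theta$ and at most four in the $2k+1$ other variables. It has at most $M^{Ck}$ components. Thus $\operatorname{length}(\Gamma)\le2M\cdot M^{Ck}$. Let $\epsilon\downarrow0$ in (A.3). ∎

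### A.4 Proof of Theorem 2(ii)

Assume $M\ge m+2$. Fix a deterministic algorithm with $m$ quadratic queries, and let $A$ be the set of unit vectors $\theta$ for which $|\widehat\theta-\theta|\le1/8$. Let $V_i$ be the supremum of $\operatorname{vol}(A\cap S)$ over pieces $S$ of codimension at most $i+1$ on which the first $i$ answers are constant. Volume is taken in the dimension of $S$. In particular, $V_0=\operatorname{vol}(A)$.

*Step 1: One query.* On a piece $S$ admissible for $V_i$, with $i<m$, the next query is a fixed polynomial $q$. If $q$ is constant on $S$, then $\operatorname{vol}(A\cap S)\le V_{i+1}$.

Otherwise, $q|_S$ has finitely many critical values because it is semialgebraic. The corresponding level sets have volume zero because $S$ is connected and analytic. Each regular level set is a union of at most $M^{Cm}$ pieces admissible for $V_{i+1}$. The coarea formula gives
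$$\operatorname{vol}(A\cap S)=\int dz\int_{A\cap S\cap\{q=z\}}\frac{d\operatorname{vol}}{|\nabla_Sq|}\le M^{Cm}\,V_{i+1}\int_{q(S)}\frac{dz}{\gamma(z)}.$$
By Lemma A.1, $V_i\le M^{Cm}V_{i+1}$ with a larger absolute constant.

*Step 2: The last piece.* Let $S$ have codimension $k\le m+1$ and be admissible for $V_m$. The output is constant on $S$, so $A\cap S$ lies in a ball of radius $1/8$.

By Cauchy–Binet, the absolute Jacobians of the $\binom Mk$ coordinate projections $S\to\mathbb R^{M-k}$ sum to at least one at each point. By Bézout's inequality, a fiber of such a projection contains at most $2^k$ points with nonzero Jacobian. Let $\omega_i$ be the volume of the unit ball in $\mathbb R^i$, so that $\omega_{i-1}\le i\omega_i$. The area formula gives
$$\operatorname{vol}(A\cap S)\le\binom Mk2^k\omega_{M-k}\,8^{-(M-k)}\le(16M^2)^{m+1}\omega_M8^{-M}.$$
The sphere has volume $M\omega_M$. Together with Step 1, this shows that a uniform unit vector belongs to $A$ with probability at most $M^{Cm^2}8^{-M}$.

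*Step 3: A prior on the cube.* With probability at least $2^{-M}$, all coordinates of a standard Gaussian vector have absolute value in $[1/2,2]$. Hence a uniform unit vector satisfies $\|\theta\|_\infty\le4/\sqrt M$ with at least this probability. Conditional on that event, $A$ has probability at most $M^{Cm^2}4^{-M}$. This is at most $1/2$ for a suitable $M=m_0^d\asymp m^2\log m$.

Rescaling by $\sqrt M/4$ preserves the class of quadratic queries and gives a prior on $[-1,1]^M$. It satisfies (A.1) with $\tau=1/32$. ∎

### A.5 Proof of Theorem 1: Lower Bounds

The term $N_*$ follows from [21]. The terms $pK$ and $pTK$ follow from Theorem 2(i). The other two follow from the usual counting argument [22].

Let $\Pi$ bound the number of patterns of $1\{f_w>0\}$ on any $M$ inputs. Precision gives $\log\Pi\le Cpb$.

For a second bound, fix an input and one of the at most $2^{pT}$ activation patterns of the unrolled network. Its output and its at most $pT$ preactivations become polynomials in $w$ of degree at most $pT+2$. The signs of all these polynomials, over all patterns and inputs, determine the output signs. A family of $u\ge p$ polynomials of degree at most $v$ in $p$ variables has at most $(8euv/p)^p$ sign vectors [22]. Therefore $\log\Pi\le Cp^2T+p\log M$.

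We can thus choose $M=m_0^d\asymp\min\{pb,p^2T\}$ with $\Pi\le e^{M/8}/2$. Draw $\theta$ uniformly from $\{-1,1\}^M$ and fix $y\in[1/4,3/4]^d$. By Hoeffding's inequality and a union bound, with probability at least $1/2$, every $f_w$ has the wrong sign at $M/4$ or more of the points $(j+y)/m_0$. At each such point, $|f_w-f_\theta|\ge c_1M^{-s/d}$. Integration over $y$ gives
$$\mathbb E_\theta\min_w\|f_w-f_\theta\|_2^2\ge cM^{-a}.\qquad∎$$

## B Multiscale Sign Expansions

### B.1 Stability under Inexact Signs

Let $\Pi_jf=\sum_{\Delta,\alpha}c_{\Delta,\alpha}(f)\varphi_{\Delta,\alpha}$ be the orthogonal projection at level $j$, and put $\Lambda=\max_\alpha\|P_\alpha\|_\infty$. We have
$$|c_{\Delta,\alpha}(f)|\le\|f\|_\infty,\qquad\|\Pi_jf\|_2^2=N_j^{-1}\sum_{\Delta,\alpha}c_{\Delta,\alpha}(f)^2.$$
Taylor's theorem gives $\|f_0-\Pi_jf_0\|_\infty\le C_02^{-sj}$ on $\mathcal H$. Choose $\kappa$ so that
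$$2^\kappa\ge2^{s+1}(\nu\Lambda+C_0).$$
Summing geometric series in (2) shows that $\|f^\delta\|_\infty\le C_1$ for all digits and all $j_0,J$.

**Lemma B.1.** *Suppose the digits are chosen stage by stage as*
$$\delta_{j,r,\Delta,\alpha}=-\operatorname{sign}\{c_{\Delta,\alpha}(f-f_0)+\zeta_{j,r,\Delta,\alpha}\},$$
*where $f$ is the sum of the preceding stages and the $\zeta$'s are arbitrary. Put $Z_j^2=N_j^{-1}\sum_{\Delta,\alpha}\max_r\zeta_{j,r,\Delta,\alpha}^2$. Then*
$$\|f^\delta-f_0\|_2^2\le CN_J^{-a}+2\sum_{j=j_0}^JZ_j^2.$$

*Proof. Step 1: One coefficient.* Fix $j,\Delta,\alpha$. Let $x_{r-1}$ and $x_r$ be the values of $c_{\Delta,\alpha}(f-f_0)$ before and after stage $(j,r)$. Define the excess $E_r=(|x_r|-2^{-r})_+$.

If $|x_{r-1}|>|\zeta_{j,r,\Delta,\alpha}|$, the step of length $2^{-r}$ points toward zero, and $E_r=E_{r-1}$. Otherwise $E_r\le|\zeta_{j,r,\Delta,\alpha}|$. The final excess at level $j$ is thus at most the larger of the initial excess and $\max_r|\zeta_{j,r,\Delta,\alpha}|$.

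*Step 2: Passing between levels.* Let $\rho_j^2$ be $N_j^{-1}$ times the sum of the squared final excesses at level $j$. At level $j_0$, all initial excesses vanish because $\|f_0\|_\infty\le2^\kappa$. Hence $\rho_{j_0}\le Z_{j_0}$.

After level $j$, we have $f=\Pi_jf$. Clip the coefficients of $f-\Pi_jf_0$ at $2^{-\lceil sj\rceil}$. This yields $f-f_0=u+v$, where
$$\|u\|_\infty\le(\nu\Lambda+C_0)2^{-sj}\le2^{\kappa-\lceil s(j+1)\rceil},\qquad\|v\|_2=\rho_j.$$
Each initial excess at level $j+1$ is therefore at most $|c_{\Delta,\alpha}(v)|$. Bessel's inequality and Step 1 give $\rho_{j+1}^2\le\rho_j^2+Z_{j+1}^2$. The decomposition at level $J$ proves the lemma. ∎

### B.2 Sampling Error

**Lemma B.2.** *Let $\Delta$ have level $j$, with $N_j\le n$, and let $\vartheta\le Cn^{-1/2}$. There is a random variable $\xi_{\Delta,\alpha}$ with $\mathbb E\xi_{\Delta,\alpha}^2\le CN_j/n$ such that*
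$$\Big|\frac{N_j}n\sum_i\{\widetilde f(X_i)-Y_i\}\widetilde\varphi(X_i)-c_{\Delta,\alpha}(f-f_0)\Big|\le\xi_{\Delta,\alpha}.$$
*This holds simultaneously for all $f=\Pi_jf$ with $\|f\|_\infty\le C_1$, and all $\widetilde f,\widetilde\varphi$ that satisfy $|\widetilde f-f|\le\vartheta$ and $|\widetilde\varphi-\varphi_{\Delta,\alpha}|\le\vartheta1_\Delta$ at the sample points.*

*Proof.* Removing the tildes changes the expression by at most
$$C\vartheta\,\frac{N_j}n\sum_i1_\Delta(X_i)(1+|Y_i|),\tag{B.1}$$
which has second moment at most $C/n$. On $\Delta$, the function $f$ is a combination of the $\varphi_{\Delta,\beta}$ with coefficients bounded by $C_1$. The remaining error is thus a combination, with bounded coefficients, of
$$\frac{N_j}n\sum_i(\varphi_{\Delta,\beta}\varphi_{\Delta,\alpha})(X_i)-1\{\alpha=\beta\}\qquad\text{and}\qquad\frac{N_j}n\sum_iY_i\varphi_{\Delta,\alpha}(X_i)-c_{\Delta,\alpha}(f_0).$$
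These $\nu+1$ variables do not depend on $f$. Each is centered and has variance at most $CN_j/n$. ∎

## C Construction of the Shared Block

Throughout this section $J$ is large. Put
$$L=\lceil d+4s+1\rceil J,\qquad\mu=N_J/N_{j_0}.$$

### C.1 Programs and Memory Reads

A *program* has a fixed finite number of lines and of registers with values in $[-1,1]$. A line updates the registers by a fixed ReLU network with dyadic weights. It then selects the next line according to a register that holds $0$ or $1$. A halting line leaves the state unchanged.

**One step.** Represent the current line by binary indicators. Let $H>1$ be a power of two exceeding all outputs of all lines in absolute value. For $e\in\{0,1\}$ and $|y|<H$,
$$\operatorname{sel}(e,y):=\sigma(y+2He-H)-He=ey,$$
and the argument of $\sigma$ is nonzero. Evaluate every line, apply $\operatorname{sel}$ with its indicator, and add the results. Update the indicators using the conjunction $\sigma(e+e'-1)$. This defines a fixed ReLU network $\Phi$ that executes one step.

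**Memory.** The state also contains a clock, initially zero. A module $\mathsf M$ advances the clock by one and holds each memory weight $w_{\Delta_0,\alpha}$ as a single bias.

To *read cube $\Delta_0$ at application $t\le2^L$*, the program places $2^{-L}t$ and $2^{-L}$ times the index of $\Delta_0$ in two request registers, in one step. It then waits for a flag. The module multiplies these registers by $2^L$ and compares them with the clock and with each cube index. For integers, equality is tested by $\sigma(1-|y-y'|)$. If the clock equals $t$, the module uses $\operatorname{sel}$ to copy the $\nu$ requested weights into registers, and raises the flag. Otherwise it leaves the program state unchanged. The program lowers the flag after each read. The module has size $O(N_{j_0})$.

**The block.** For an integer $u\ge1$, use $\Phi^u\circ\mathsf M\circ\Phi^u$, followed by a layer that copies the output register, clipped to $[-1,1]$, into a separate coordinate. The readout multiplies this coordinate by a large fixed power of two $C_2$. Thus $|f_w|\le C_2$ on every input.

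The encoder loads $x$, the initial line, and one *control weight*. The digits of the control weight list a bounded number of integers with $O(J)$ bits each. The whole network has size $O(u+N_{j_0})$.

### C.2 Subroutines and Their Derivatives

Following [16], represent a stack with symbols $\delta_i\in\{-1,0,1\}$ by $y=\sum_{i\ge1}8^{-i}\delta_i$. Pushing $\delta$ gives $(y+\delta)/8$. Since $|8y-\delta_1|\le1/7$, the top symbol is
$$\delta_1=\sigma(16y-\tfrac12)-\sigma(16y-\tfrac32)-\sigma(-16y-\tfrac12)+\sigma(-16y-\tfrac32).\tag{C.1}$$
Popping gives $8y-\delta_1$. Two stacks form a tape, so a program can simulate any fixed multitape Turing machine with constant overhead per step. We use three subroutines.

**Start.** Read the control weight and extract $L$ binary digits from each coordinate of $x$. To extract a digit of $y\in[0,1]$, start from $y-1/2$ and repeat $2L$ times the operation of doubling and clipping to $[-1,1]$. If $|y-1/2|\ge4^{-L}$, the result is $\pm1$ and determines the digit $e$. Continue with $2y-e$.

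Call $x$ *good* if all $dL$ extractions succeed. Doubling modulo one preserves the uniform law, so the other inputs have measure at most
$$2dL4^{-L}\le CN_J^{-1-2a}.\tag{C.2}$$
For good $x$, the digits determine the cube $\Delta_j(x)$ containing $x$ at every level $j\le J$. Start takes at most $J^C$ steps.

**Decode.** The input consists of the $\nu$ weights (3) for $\Delta_{j_0}(x)$, regarded as stacks. Each has at most $C(\mu+J)$ digits. For each of the $O(J)$ stages, pop its segment and keep the digit belonging to $\Delta_j(x)$. Binary countdowns have constant amortized cost, so this takes at most $C\mu+J^C$ steps.

Evaluate (2) to $L$ binary places at the truncated input. Place the result, divided by $C_2$, in the output register. This takes at most $J^C$ further steps. The error in $f^\delta(x)$ is at most
$$\vartheta=C2^{J-L}\le CN_J^{-(1+a)/2}.\tag{C.3}$$

**Multiply at level $j$.** The input consists of registers $y_1,\dots,y_\nu$. For $\Delta=\Delta_j(x)$, compute binary approximations $\widetilde\varphi_{\Delta,\alpha}(x)$ with error at most $\vartheta$. Set $\widetilde\varphi_{\Delta,\alpha}=0$ outside $\Delta$. Add
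$$C_2^{-1}\sum_\alpha y_\alpha\widetilde\varphi_{\Delta,\alpha}(x)$$
to the output register. Each product is formed by the recursion $z\leftarrow(z+ey_\alpha)/2$ over the bits $e$ of $|\widetilde\varphi_{\Delta,\alpha}(x)|/C_2$, least significant first, followed by a sign change if needed. The program branches on these bits, so every operation on $y_\alpha$ is linear. Multiply takes at most $J^C$ steps. It will be called only with $y_\alpha=0$, so all registers remain in range.

**Derivatives.** On a good input, the backpropagated derivative with respect to a copy of a memory weight equals the derivative of the program with its branches and popped symbols held fixed.

To verify this, apply the chain rule forward through the network. In (C.1), no ReLU argument vanishes and the slopes cancel, so popped symbols have derivative zero. Inductively, so do all line indicators, flags and requests. The map $\operatorname{sel}$ is never evaluated at its kink. It passes the derivative of its second argument when $e=1$ and blocks it when $e=0$. All other operations on selected registers with nonzero derivative are affine, and the output clip is inactive. The convention for $\sigma'(0)$ therefore has no effect.

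### C.3 Proof of Proposition 3.1

Take $j_0=0$ and $u=1$. Let $t_0=J^C$ exceed the time needed for Start, one call of Multiply, and the preparation of a read request. Let $t_1=CN_J$ be large enough for Decode to finish after a read at $t_0$. For a level-$j$ cube, put
$$t(\Delta)=t_1+(j+1)t_0+\operatorname{rank}(\Delta),$$
where all cubes of levels $0,\dots,J$ are ranked in order of level.

The program runs Start, reads the memory weights at application $t_0$, saves a copy, and runs Decode. Then, for $j=0,\dots,J$, it reads the weights at application $t(\Delta_j(x))$, subtracts the saved copy, and passes the differences to Multiply at level $j$.

Consecutive reads are at least $t_0$ applications apart, so each request is posted in time. The program halts within $T\le CN_J\le2^L$ applications. Precision $b\le CN_J$ suffices for all weights.

Write $w_\alpha^{(t)}$ for the copy used at application $t$. On good inputs, the output is
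$$\widetilde f^\delta(x)+\sum_{\Delta,\alpha}\big\{w_\alpha^{(t(\Delta))}-w_\alpha^{(t_0)}\big\}\widetilde\varphi_{\Delta,\alpha}(x),$$
where the decoded value $\widetilde f^\delta$ has derivative zero. The second term vanishes when the weights are tied. Its derivative at application $t(\Delta)$ is $\widetilde\varphi_{\Delta,\alpha}$, and its derivatives sum to zero. Since $n\asymp N_J^{1+a}$, the stated bounds follow from (C.2) and (C.3). ∎

## D Upper Bounds

### D.1 Proof of Theorem 3

The update at stage $(j,r)$ changes the digit $\delta_{j,r,\Delta,\alpha}$ from zero to $-\operatorname{sign}(g_{t(\Delta),\alpha})$ for each level-$j$ cube. It leaves all other digits unchanged. Every iterate therefore has the form (3).

All training inputs are good except with probability $CN_*^{-a}$. On the good event, Proposition 3.1 and Lemma B.2 give
$$N_j\,g_{t(\Delta),\alpha}=c_{\Delta,\alpha}(f-f_0)+\zeta_{j,r,\Delta,\alpha},\qquad|\zeta_{j,r,\Delta,\alpha}|\le\xi_{\Delta,\alpha},$$
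where $f$ is the sum of the preceding stages. The uniformity in Lemma B.2 allows $f$ to depend on the sample. By Lemma B.1, the expectation of $\|f^\delta-f_0\|_2^2$ over this event is at most
$$CN_J^{-a}+C\sum_{j\le J}N_j/n\le CN_*^{-a}.$$
Proposition 3.1 also gives $\|f_w-f^\delta\|_2^2\le C/n$. The risk is bounded off the good event, which contributes at most $CN_*^{-a}$. ∎

### D.2 Proof of Theorem 1: Upper Bounds

*Step 1: Allocation of the budgets.* Put $K'=K$ for the summed oracle and $K'=TK$ for the loop oracle. Let
$$N=\min\{N_*,p^2T,pb,pK'\}.$$
Let $J$ be the largest level with $N_J\le c_*N$, where $c_*\le1$ is a small constant. If $N$ is bounded by a constant, the zero predictor suffices. We may thus assume that $J$ is large.

Take $u=\lfloor c_0p\rfloor$, and let $j_0\le J$ be the largest level with $N_{j_0}\le u$. For small $c_0$ and large $p_0$, we have $u\ge1$ and the network of Section C.1 has size at most $p$. Either $\mu=1$ or $N_{j_0}>2^{-d}u$. In both cases,
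$$\mu\le\max\big\{1,\ Cc_*\min(pT,b,K')\big\},\tag{D.1}$$
with $C$ independent of $c_*$.

All weights used below have precision $C(\mu+J)$. Since $J\le\log_2(pb)$, this is at most $b$ when $c_*$ is small and $b_0$ is large.

Put $T_1=\min\{T,2^L\}$ and $t_0=\lceil T_1/3\rceil$. Reads will occur at applications $t_0,\dots,2t_0-1$. At least $uT_1/3$ program steps precede the first of these reads, and at least as many follow the last. We claim that
$$uT_1/3\ge C\mu+J^C,$$
so that every subroutine finishes in time. If $T_1=T$, this follows from (D.1) and $pT\ge\sqrt{N_J}$. Otherwise it follows from $T_1=2^L\ge2^JN_J$.

Set $S=1$ for the summed oracle and $S=t_0$ for the loop oracle. The same two cases show that $KS\ge\mu$.

*Step 2: Measurement.* Use the first $n'=\lceil N_J^{1+a}\rceil\le n$ observations as the minibatch. By (C.2), their inputs are all good except with probability $CN_J^{-a}$.

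In query $k=0,\dots,\lceil\mu/S\rceil-1$, set the memory weights to zero. Use the control weight to select the following behavior. After Start, the program computes the rank $\rho\in\{0,\dots,\mu-1\}$ of $\Delta_J(x)$ within $\Delta_{j_0}(x)$. If $0\le\rho-kS<S$, it reads $\Delta_{j_0}(x)$ at application $t_0+\rho-kS$ and runs Multiply at level $J$. Otherwise it outputs zero.

The network then vanishes on good inputs. Let $\Delta\subseteq\Delta_0$ be a level-$J$ cube whose rank $\rho$ lies in the indicated range. On the good event, the contribution of application $t_0+\rho-kS$ for the weight $w_{\Delta_0,\alpha}$ is
$$-\frac1{n'}\sum_{i\le n'}Y_i\,\widetilde\varphi_{\Delta,\alpha}(X_i).$$
When $S=1$, no other application contributes, so this is also the summed gradient. Thus at most $K$ queries to the relevant oracle determine
$$\widehat f=\sum_{\Delta\text{ of level }J}\ \sum_\alpha\Big\{\frac{N_J}{n'}\sum_{i\le n'}Y_i\,\widetilde\varphi_{\Delta,\alpha}(X_i)\Big\}\varphi_{\Delta,\alpha}.$$

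*Step 3: Encoding.* With no further queries, choose the digits stage by stage as $-\operatorname{sign}c_{\Delta,\alpha}(f-\widehat f)$. Lemma B.1 applies with $Z_j=\|\Pi_j(\widehat f-f_0)\|_2$.

Define $\bar f$ like $\widehat f$, with $\varphi$ in place of $\widetilde\varphi$. By (B.1), the expectation of $\|\widehat f-\bar f\|_2^2$ over the good event is at most $C/n'$. Every level-$j$ basis function is a combination of level-$J$ basis functions. For a level-$j$ cube, it follows that
$$c_{\Delta,\alpha}(\bar f)=\frac{N_j}{n'}\sum_{i\le n'}Y_i\varphi_{\Delta,\alpha}(X_i).$$
This has mean $c_{\Delta,\alpha}(f_0)$ and variance at most $CN_j/n'$. The expectation of $Z_j^2$ over the good event is therefore at most $CN_j/n'$. By Lemma B.1, that of $\|f^\delta-f_0\|_2^2$ is at most $CN_J^{-a}$.

Output the memory weights (3), together with a control weight that selects Start, a read of $\Delta_{j_0}(x)$ at application $t_0$, and Decode. The output is bounded, so by (C.2) and (C.3), rounding and bad inputs add at most $CN_J^{-a}$ to the expected risk. Since $N_J\asymp N$, this completes the proof of Theorem 1. ∎
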